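\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathpazo,enumitem}
\usepackage[round]{natbib}

\newcommand{\G}{\Gamma}
\newcommand{\SR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of the Characterization\\ of the Myerson Interaction Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Gonz\'alez-Ortega, Molina and Tejada: among graph interaction indices defined for all finite TU games, the Myerson interaction index is the only one that satisfies component efficiency, fairness, the graph null player property, linearity and strong reduced veto partnership consistency. Uniqueness follows from one induction on the number of nodes plus edges. In the inductive step for a connected graph, fairness forces the difference between two solutions to depend only on coalition size, so it is enough to examine one coalition of each size. Existence is also proved in full.
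\end{abstract}

\section{Introduction}
\label{sec:intro}

An interaction index measures the extent to which the members of a coalition complement or replace one another. The idea goes back to \citet{Ow72} for pairs of players. For arbitrary coalitions, \citet{GrRo99} axiomatized the Shapley interaction index, and \citet{FuKoMa06} characterized it again through a consistency axiom that merges a partnership into a single player.

When players can cooperate only along the edges of a graph, the classical allocation rule is that of \citet{My77}. It is the Shapley value of the graph-restricted game, and it is determined by component efficiency and fairness. \citet{BuNgNgYi24} applied the Shapley--Taylor index to the restricted game and axiomatized the result. \citet{GoMoTe26} applied the Shapley interaction index instead, obtaining the \emph{Myerson interaction index}. Their main theorem characterizes it, among graph interaction indices on all finite TU games, by five axioms.

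Their proof, the only one of which we are aware, invokes Myerson's theorem for singletons and treats larger coalitions by induction on the number of players. For a unanimity game $u_T$, it distinguishes four cases according to how the coalition meets $T$ and the essential and non-essential intermediaries of $T$. Two of these cases require a second induction on the number of cycles, the selection of a suitable path of non-essential intermediaries, and a linear system along that path.

Our purpose is to prove the same theorem without those constructions. We use induction on the number of nodes plus edges, so that the hypothesis applies after deleting \emph{any} edge. Fairness then says that the difference between two solutions is invariant under exchanging the ends of an edge. On a connected graph these exchanges generate all permutations, so the difference depends only on coalition size. We are therefore free to choose the coalition, and for each size there is a choice that a single axiom settles. Myerson's theorem is not needed.

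The argument extends to coalitions the uniqueness proof of \citet{My77}, in which the difference between two fair rules is constant on each component of a minimal graph where they disagree. The fact about permutations is standard \citep[Section~3.10]{GoRo01}; in the form used here it amounts to the connectedness of token graphs \citep[Theorem~1]{Fa12}. From \citet{GoMoTe26} we keep the reduction to unanimity games, the treatment of dictatorial games, the contraction of a veto partnership, and the use of fairness to move one member of a coalition along an edge. What we add is the reduction to coalition size, which removes their two difficult cases. The existence part follows their use of dividends, but does without their expansion of restricted dividends over unions of minimal connecting subgraphs.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:MII} recalls the index and the axioms, and proves the characterization without assuming any result of \citet{GoMoTe26}. Section~\ref{sec:conclusions} contains some final comments.

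\section{Preliminaries}
\label{sec:prelim}

\subsection{Coalitional games}

Player sets are the non-empty finite subsets $N$ of $\cU=\{1,2,\dots\}$. A \emph{TU game} on $N$ is a map $v:2^N\to\SR$ with $v(\emptyset)=0$. We write $G^N$ for the space of these games and $v|_C$ for the restriction of $v$ to the subsets of $C$. The sizes of $N,P,R,S,T$ are $n,p,r,s,t$, and $\{i\}$ is abbreviated to $i$. Player $i$ is \emph{null} in $v$ if $v(R\cup i)=v(R)$ for all $R\subseteq N\setminus i$.

For $\emptyset\neq T\subseteq N$, the \emph{unanimity game} $u_T$ takes the value $1$ on the supersets of $T$ and $0$ elsewhere. It is \emph{dictatorial} if $t=1$. The unanimity games form a basis of $G^N$, and the coordinates of $v$ are its \emph{Harsanyi dividends}:
\begin{equation}\label{eq:div}
 v=\sum_{\emptyset\neq T\subseteq N}\Delta_v(T)\,u_T,
 \qquad
 \Delta_v(T)=\sum_{R\subseteq T}(-1)^{t-r}v(R).
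\end{equation}
If $T$ contains a null player $i$, then $\Delta_v(T)=0$, because the terms for $R$ and $R\cup i$ cancel.

A non-empty set $P\subseteq N$ can be merged into a proxy player $[P]$, regarded as an element of $\cU$ outside $N\setminus P$; the label chosen plays no role below. For $P\subseteq T\subseteq N$, put $T/P=(T\setminus P)\cup[P]$. The \emph{quotient game} $v_{[P]}$ on $N/P$ is given by $v_{[P]}(R)=v(R)$ and $v_{[P]}(R\cup[P])=v(R\cup P)$ for $R\subseteq N\setminus P$.

\subsection{Shapley Interaction Index}

We use the \emph{Shapley interaction index} in its standard dividend form \citep{Gr97,GrRo99}:
\begin{equation}\label{eq:SI}
 SI^v(S)=\sum_{S\subseteq T\subseteq N}\frac{\Delta_v(T)}{t-s+1},
 \qquad \emptyset\neq S\subseteq N.
\end{equation}

\subsection{Graphs}

Let $\G=(N,E)$ be a simple undirected graph. Deleting the edge $\{i,j\}$ gives $\G_{-ij}$. The subgraph induced by $R$ is $\G_R$, and $R$ is called \emph{connected} if $\G_R$ is. The node sets of the components of $\G_R$ form the partition $\cK_\G(R)$, and $\cK_\G=\cK_\G(N)$.

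A set $R$ \emph{connects} $S$ if $S$ lies within one component of $\G_R$. Let $\cM_\G(S)$ be the family of inclusion-minimal sets that connect $S$. A node outside $S$ is an \emph{intermediary} of $S$ if it belongs to some member of $\cM_\G(S)$, and an \emph{essential intermediary} if it belongs to all of them. These nodes form the sets $B_\G(S)$ and $EB_\G(S)$, respectively.

The \emph{quotient graph} $\G_{[P]}$ on $N/P$ keeps the edges with both ends outside $P$, and joins $[P]$ to each node of $N\setminus P$ that has a neighbour in $P$. It has at most $|E|$ edges. If $T\supseteq P$ is connected in $\G$, then $T/P$ is connected in $\G_{[P]}$.

\section{Myerson Interaction Index}
\label{sec:MII}

Given $v\in G^N$ and a graph $\G$ on $N$, the \emph{restricted game} of \citet{My77} is
\[
 v^\G(R)=\sum_{C\in\cK_\G(R)}v(C),\qquad R\subseteq N.
\]
The five definitions in this section are due to \citet{GoMoTe26}.

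\begin{definition}[Graph interaction index]
A \emph{graph interaction index} $GI$ assigns a real number $GI^{v,\G}(S)$ to every player set $N$, game $v\in G^N$, graph $\G$ on $N$ and non-empty $S\subseteq N$, in such a way that
\begin{equation}\label{eq:comp}
 GI^{v,\G}(S)=
 \begin{cases}
  GI^{v|_C,\G_C}(S), & \text{if } S\subseteq C\in\cK_\G,\\
  0, & \text{if $S$ meets more than one component of $\G$.}
 \end{cases}
\end{equation}
\end{definition}

\begin{definition}[Myerson interaction index]
The \emph{Myerson interaction index} is $MI^{v,\G}(S)=SI^{v^\G}(S)$.
\end{definition}

When $v$ and $\G$ are fixed, we write $d(T)=\Delta_{v^\G}(T)$, so that
\begin{equation}\label{eq:MI}
 MI^{v,\G}(S)=\sum_{T\supseteq S}\frac{d(T)}{t-s+1}.
\end{equation}
The two facts about $d$ in the next statement are classical; see \citet{Ow86}.

\begin{proposition}\label{prop:local}
The dividend $d(T)$ depends only on $v|_T$ and $\G_T$, and it vanishes if $T$ is disconnected. Consequently, $MI$ is a graph interaction index.
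\end{proposition}

\begin{proof}
The first claim is clear from \eqref{eq:div}. If $T$ splits into non-empty parts $A$ and $B$ with no edge between them, then $v^\G(R)=v^\G(R\cap A)+v^\G(R\cap B)$ for $R\subseteq T$. Each summand, as a game on $T$, has a null player, so $d(T)=0$. Thus only sets $T$ lying within a component of $\G$ contribute to \eqref{eq:MI}, and their dividends can be computed in that component. This gives \eqref{eq:comp}.
\end{proof}

\subsection{Properties}

In the next two definitions $\G$ is connected. As in \citet{GoMoTe26}, for a disconnected graph they are applied to $(v|_C,\G_C)$ for each $C\in\cK_\G$.

\begin{definition}[Graph null player]\label{def:null}
Player $i$ is \emph{graph null} in $(v,\G)$ if $i$ is null in $v$ and there are no two distinct non-null players $j,k$ with $i\in B_\G(\{j,k\})$.
\end{definition}

\begin{definition}[Veto graph partnership]\label{def:veto}
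A non-empty set $Q\subseteq N$ is a \emph{veto partnership} of $v$ if $v(R)=0$ whenever $Q\not\subseteq R$. A \emph{veto graph partnership} of $(v,\G)$ is a non-empty subset of $Q\cup EB_\G(Q)$ for some such $Q$.
\end{definition}

\begin{proposition}\label{prop:support}
Let $\G$ be connected. Then $d(T)=0$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
 \item $T$ contains a graph null player $i$;
 \item $P\not\subseteq T$ for some veto graph partnership $P$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) It suffices to show that $i$ is null in $v^\G$. Adding $i$ to a set $R\subseteq N\setminus i$ merges $i$ and some components $C_1,\dots,C_m$ of $\G_R$ (possibly none) into one component $C$, and leaves the others unchanged. Suppose that two different sets $C_h$ contain non-null players $j$ and $k$. A shortest path from $j$ to $k$ in $\G_C$ passes through $i$. It has no chords, so its node set belongs to $\cM_\G(\{j,k\})$, contrary to $i$ being graph null. Hence at most one $C_h$ contains non-null players. Since removing null players does not change the worth of a coalition, $v(C)=\sum_h v(C_h)$. That is, $v^\G(R\cup i)=v^\G(R)$.

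(ii) Let $P\subseteq Q\cup EB_\G(Q)$, with $Q$ a veto partnership. If $d(T)\neq0$, then $v^\G(R)\neq0$ for some $R\subseteq T$, so $v(C)\neq0$ for some connected $C\subseteq T$. This set contains $Q$, and hence also a member of $\cM_\G(Q)$. Therefore $P\subseteq Q\cup EB_\G(Q)\subseteq C\subseteq T$.
\end{proof}

\begin{definition}[Axioms]
Each of the following properties of a graph interaction index $GI$ is required for all graphs $\G=(N,E)$ and all games $v\in G^N$.
\begin{description}
 \item[$I$-CE] (\emph{Component efficiency}). $\sum_{i\in C}GI^{v,\G}(i)=v(C)$ for every $C\in\cK_\G$.
 \item[$I$-GN] (\emph{Graph null}). $GI^{v,\G}(S)=0$ whenever $S$ contains a graph null player.
 \item[$I$-F] (\emph{Fairness}). For every $\{i,j\}\in E$ and $S\subseteq N\setminus\{i,j\}$,
 \[
  GI^{v,\G}(S\cup i)-GI^{v,\G_{-ij}}(S\cup i)
  =GI^{v,\G}(S\cup j)-GI^{v,\G_{-ij}}(S\cup j).
 \]
 \item[$I$-SRVPC] (\emph{Strong reduced veto partnership consistency}). For every veto graph partnership $P$ and $S\subseteq N\setminus P$,
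 \[
  GI^{v,\G}(P\cup S)=GI^{(v^\G)_{[P]},\,\G_{[P]}}([P]\cup S).
 \]
 \item[$I$-L] (\emph{Linearity}). For every non-empty $S\subseteq N$, the map $v\mapsto GI^{v,\G}(S)$ is linear.
\end{description}
\end{definition}

\begin{proposition}\label{prop:exist}
The index $MI$ has the five properties above.
\end{proposition}

\begin{proof}
\emph{$I$-L.} Each $d(T)$ in \eqref{eq:MI} is linear in $v$.

\smallskip\noindent\emph{$I$-CE.} For $C\in\cK_\G$, Proposition~\ref{prop:local} gives
\[
 \sum_{i\in C}MI^{v,\G}(i)
 =\sum_{i\in C}\ \sum_{T:\,i\in T\subseteq C}\frac{d(T)}{t}
 =\sum_{\emptyset\neq T\subseteq C}d(T)=v^\G(C)=v(C).
\]

\noindent\emph{$I$-F.} Let $d'$ denote the dividends of $v^{\G_{-ij}}$. By Proposition~\ref{prop:local}, $d(T)=d'(T)$ unless $i,j\in T$. So both sides of the axiom equal
\[
 \sum_{T\supseteq S\cup\{i,j\}}\frac{d(T)-d'(T)}{t-s}.
\]

For the last two axioms we may assume that $\G$ is connected. Indeed, let $C$ be the component containing the graph null player or the partnership $P$; in the latter case $C/P$ is a component of $\G_{[P]}$. By \eqref{eq:comp}, the required identity reads $0=0$ if $S\not\subseteq C$, and otherwise it is the same identity for $(v|_C,\G_C)$.

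\smallskip\noindent\emph{$I$-GN.} Every term of \eqref{eq:MI} vanishes, by Proposition~\ref{prop:support}(i).

\smallskip\noindent\emph{$I$-SRVPC.} Put $w=(v^\G)_{[P]}$. By Propositions~\ref{prop:local} and~\ref{prop:support}(ii),
\[
 v^\G=\sum_T d(T)\,u_T, \qquad\text{and hence}\qquad w=\sum_T d(T)\,u_{T/P},
\]
where $T$ runs over the connected supersets of $P$. Graph restriction fixes the unanimity game of a connected set, because a connected subset of a coalition lies in exactly one of its components. Each $T/P$ is connected in $\G_{[P]}$, so $w^{\G_{[P]}}=w$. Now \eqref{eq:SI} gives
\[
 MI^{w,\G_{[P]}}([P]\cup S)
 =\sum_{T\supseteq P\cup S}\frac{d(T)}{(t-p+1)-(s+1)+1}
 =MI^{v,\G}(P\cup S).\qedhere
\]
\end{proof}

The only graph-theoretic tool needed for uniqueness is the following standard fact.

\begin{lemma}\label{lem:size}
Let $\G=(N,E)$ be connected, and let $f:2^N\setminus\{\emptyset\}\to\SR$ satisfy $f(S\cup i)=f(S\cup j)$ for all $\{i,j\}\in E$ and $S\subseteq N\setminus\{i,j\}$. Then $f(S)$ depends only on the size of $S$.
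\end{lemma}

\begin{proof}
The permutations of $N$ that leave $f$ invariant form a group. By hypothesis, it contains the transposition $(i\,j)$ for every edge $\{i,j\}$. Applying the identity $(i\,k)=(i\,j)(j\,k)(i\,j)$ along paths, we see that it contains every transposition, and so every permutation.
\end{proof}

\begin{theorem}[{\citealp[Theorem~1]{GoMoTe26}}]\label{th:main}
A graph interaction index, defined for all finite TU games and all graphs on their player sets, satisfies $I$-CE, $I$-GN, $I$-F, $I$-SRVPC and $I$-L if and only if it is the Myerson interaction index.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:local} and~\ref{prop:exist} give the ``if'' part. Conversely, let $GI$ satisfy the axioms, and put $D=GI-MI$. We show by induction on $|N|+|E|$ that $D^{v,\G}=0$ for every graph $\G=(N,E)$ and every $v\in G^N$. Fix $\G$, and assume the claim for all games on all smaller graphs.

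If $\G$ is disconnected, its components are smaller, and \eqref{eq:comp} gives the claim. So let $\G$ be connected. By $I$-L we may take $v=u_T$. For every edge $\{i,j\}$ we have $D^{v,\G_{-ij}}=0$ by induction, so subtracting $I$-F for $MI$ from $I$-F for $GI$ leaves
\[
 D^{v,\G}(S\cup i)=D^{v,\G}(S\cup j),\qquad S\subseteq N\setminus\{i,j\}.
\]
By Lemma~\ref{lem:size}, there are numbers $\gamma_1,\dots,\gamma_n$ with $D^{v,\G}(S)=\gamma_s$ for every non-empty $S$. It remains to see that each $\gamma_s$ is zero.

\smallskip\noindent\textbf{Case 1: $s=1$.} By $I$-CE, $n\gamma_1=v(N)-v(N)=0$. This also settles the one-node graph, where the induction starts.

\smallskip\noindent\textbf{Case 2: $s\geq2$ and $t=1$.} The game has only one non-null player, so all the other players are graph null. Any coalition of size $s$ contains one of them, and $I$-GN gives $\gamma_s=0$.

\smallskip\noindent\textbf{Case 3: $s\geq2$ and $t\geq2$.} Choose a two-element set $P\subseteq T$ and a set $R\subseteq N\setminus P$ of size $s-2$. Since $T$ is a veto partnership of $u_T$, the pair $P$ is a veto graph partnership. The graph $\G_{[P]}$ has fewer nodes than $\G$ and no more edges, so $I$-SRVPC and the induction hypothesis give
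\[
 \gamma_s=D^{v,\G}(P\cup R)=D^{(v^\G)_{[P]},\,\G_{[P]}}([P]\cup R)=0.\qedhere
\]
\end{proof}

Axioms $I$-GN and $I$-SRVPC were used only in Cases 2 and 3. The same proof therefore yields a characterization that does not mention intermediaries.

\begin{corollary}\label{cor:weak}
The index $MI$ is the only graph interaction index that satisfies $I$-CE, $I$-F, $I$-L and, for every connected graph $\G$ on $N$, the following two conditions:
\begin{enumerate}[label=(\roman*)]
 \item $GI^{u_{\{i\}},\G}(S)=0$ whenever $i\in N$ and $s\geq2$;
 \item the identity in $I$-SRVPC holds whenever $v=u_T$ and $P$ is a two-element subset of $T$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{th:main} remains true under two other readings of the framework.

First, Definitions~\ref{def:null} and~\ref{def:veto} may be applied directly to a disconnected graph, rather than to its components. The proof of Proposition~\ref{prop:support} and the verifications of $I$-GN and $I$-SRVPC then apply as written to any graph, while uniqueness uses these two axioms only on connected graphs.

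Second, \citet{GoMoTe26} introduce communication situations for superadditive games, although they state the axioms and the theorem for all games. One may restrict the domain to superadditive games and require $I$-L only for non-negative coefficients. This class contains the unanimity games and is closed under non-negative combinations, subgames, graph restriction and quotients. The reduction to $v=u_T$ then follows by applying $I$-L to both sides of
\[
 v+\sum_{\Delta_v(T)<0}|\Delta_v(T)|\,u_T=\sum_{\Delta_v(T)>0}\Delta_v(T)\,u_T,
\]
and the rest of the proof is unchanged.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The characterization of the Myerson interaction index rests on the same mechanism as that of the Myerson value. Once an index is known on smaller graphs, fairness determines it on a connected graph, for each game, up to one constant per coalition size. Component efficiency fixes the constant for singletons. Linearity reduces the remaining constants to unanimity games, where they are fixed by the graph null axiom if the game is dictatorial, and by merging two veto players otherwise. The cycles of the graph and the position of the intermediaries play no part in uniqueness. As Corollary~\ref{cor:weak} shows, the requirements on intermediaries in $I$-GN and $I$-SRVPC follow from the other axioms together with two elementary special cases.

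\end{document}
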